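# No numbering of the states makes lexicographic policy improvement polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Raghavan and Syed solves a discounted stochastic game of perfect information by always improving at the lowest-numbered state where this is possible, the states of player I coming first. For every discount factor in (0,1) we construct games with $s$ two-action states, only one of which belongs to player II, and a starting pair from which the algorithm takes $2^{\Omega(\sqrt{s/\log s})}$ steps under *every* numbering of player I's states. This nearly matches the upper bound $2^{O(\sqrt s)}$. For discount factors close enough to 1, depending on $s$, other games give the same lower bound for all $s!$ numberings. On the abstract hypercubes that underlie the algorithm, every numbering can require $2^{\Omega(s)}$ steps.

**Key words.** stochastic games – perfect information – policy iteration – least-index rule – unique sink orientations

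## 1. Introduction

In a discounted stochastic game (Shapley [1953]) two players steer a system through a finite set of states. Player I maximizes, and player II minimizes, the expected sum of the rewards discounted by a factor $\beta$. The game has *perfect information* if no state offers a choice to both players. If only one player ever has a choice, it is a Markov decision process (MDP).

Raghavan and Syed [2003] solve such games by a lexicographic search. The states are numbered, those of player I first. Each step changes the action at the lowest-numbered state whose owner gains by a change. The numbering is otherwise arbitrary, and it can matter a great deal. For an MDP with two actions per state and no ties, a bad numbering may take exponentially many steps, while a suitable one always finishes in at most $s$ steps. We ask how much can be gained for games by choosing the numbering with full knowledge of the game and the starting pair.

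The same search is the least-index rule of Murty [1974] for linear complementarity problems (LCPs) with a P-matrix. Exponential lower bounds for a *prescribed* order are due to Murty [1978] and, for MDPs, to Melekopoglou and Condon [1994]. See also Disser and Mosis [2023]. For *random* choices, Ludwig [1995] and Gärtner [2002] obtain upper bounds of the form $2^{O(\sqrt s)}$, and Matoušek [1994] gives a matching abstract lower bound. Friedmann, Hansen and Zwick [2014] prove a bound $2^{\tilde\Omega(\sqrt m)}$ for a random order of the $m$ actions of a shortest path problem. These lower bounds leave room for a good order. The closest work on *all* orders is that of Foniok, Fukuda, Gärtner and Lüthi [2009], who show that the highly cyclic LCPs of Morris [2002] are solved in quadratically many steps under every order.

We prove three lower bounds. In each, the instance and its starting point are fixed before the numbering is chosen, and size is measured by the number of states.

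1. For every $\beta\in(0,1)$, a single state of player II suffices to force $2^{\Omega(\sqrt{s/\log s})}$ steps under all numberings that put player I first (Theorem 1). Only the logarithm separates this from the upper bound.
2. For $\beta$ close enough to 1, depending on $s$, the same bound can be forced for all numberings, including those that mix the two players (Theorem 2). It therefore holds for Murty's rule on a P-matrix LCP under every order of the indices.
3. On the full hypercubes of Raghavan and Syed, all numberings can require $2^{\Omega(s)}$ steps (Theorem 3).

*A description of the construction.* We first give an MDP, called a ladder, that is slow whenever the numbering meets its stages in the right order. We then superimpose many ladders on the same states, so that any numbering is slow for half of them. A counter activates the ladders one after another, provided that the counter's states carry high numbers. To remove this proviso we take two such structures and let each serve as the counter of the other. The state of player II exchanges their roles.

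## 2. Perfect information games

Our games have $s$ *decision states*, each owned by one player and having the actions 0 and 1, and at most two states of nature. A pair of pure stationary strategies is a vertex $x\in\{0,1\}^s$. State $j$ is *on* if $x_j=1$ and *off* otherwise. Switching it gives $x\oplus j$.

Write $r(j,a)$ and $p(j,a)$ for the reward and the transition law of an action, and $Q(x)$ and $\phi(x)$ for the transition matrix and the payoff vector of a pair. Put
$$\alpha_j(x)=r(j,1)-r(j,0)+\beta\,[p(j,1)-p(j,0)]\cdot\phi(x).$$
Then $\phi(x\oplus j)-\phi(x)$ is $(1-2x_j)\alpha_j(x)$ times the $j$th column of $(I-\beta Q(x\oplus j))^{-1}$. This column is nonnegative and nonzero. Thus player I prefers his state $j$ on when $\alpha_j>0$, and player II prefers his on when $\alpha_j<0$. The game is *nondegenerate* if no $\alpha_j(x)$ vanishes. A state that is not in its preferred position is *improvable*.

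In a nondegenerate game, direct each edge of the cube toward the preferred position. A sink of a face solves the optimality equations of the corresponding subgame. It exists by Shapley's theorem and is unique by nondegeneracy. We thus have a *unique sink orientation*, or USO (Szabó and Welzl [2001]). Up to reversal of all arrows, the USOs are the full hypercubes without double edges of Raghavan and Syed.

Given a numbering, the *rule* switches the lowest-numbered improvable state. The *call* $(k,x)$ is its run from $x$ until none of $1,\dots,k$ is improvable. These states are *free*, the others are *frozen*, and the call ends at the sink of the resulting face. It begins with the *left subcall* $(k-1,x)$, which ends at some $y$. If $k$ is improvable at $y$, it is switched, and the *right subcall* $(k-1,y\oplus k)$ completes the call.

We use the following observation repeatedly.

**(R)** Suppose that, during part of a run, the edges in a set $U$ of coordinates are directed according to a fixed USO of $\{0,1\}^U$. Then the switches made in $U$ are successive steps of the rule on that USO, with the induced numbering.

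In particular, adding independent dummy states preserves a lower bound. The next lemma records the upper bounds for comparison. Its second part is the idea of Ludwig [1995] combined with Gärtner's analysis.

**Lemma 1.** *Fix a nondegenerate game and a starting pair.*

(a) *If the game is an MDP, some numbering takes at most $s$ steps.*

(b) *If the players own $t_1$ and $t_2$ states, some numbering with player I first takes at most $e^{2\sqrt{t_1}+2\sqrt{t_2}}$ steps.*

*Proof.* (a) The USO is acyclic. If the start agrees with the sink at $j$, number $j$ last, so that it is never switched. Otherwise take the last vertex before the sink in a topological order. Its only outgoing edge leads to the sink, say in direction $j$. It is therefore the sink of a facet containing the start, and numbering $j$ last costs one step beyond solving that facet. In both cases apply induction.

(b) On an acyclic USO of dimension $d$, the rule with a uniformly random numbering visits at most $e^{2\sqrt d}$ vertices on average (Gärtner [2002]; see also Foniok et al. [2009]). Number each player's states at random, independently. Player II switches only against a best reply of player I, and each such switch lowers the best-reply payoff. His switches therefore follow the rule on an acyclic USO of his own strategies. Between them, player I solves MDPs from starting points that do not depend on the numbering of his states. The two averages multiply. □

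It is convenient to prescribe preferences directly. A *system* $(N,c)$ assigns to each vertex $x$ the solution of
$$\theta=c+Nz,\qquad z_j=x_j\theta_j. \tag{2.1}$$
State $j$ prefers to be on if $\theta_j>0$ and off if $\theta_j<0$. With $X=\operatorname{diag}(x)$, the matrix $I-NX$ will always be invertible.

Each $\theta_j(x)$ is a nonzero linear form in $c$. Hence an arbitrarily small change of $c$ makes all these numbers nonzero while preserving the signs of those that were nonzero already. The system is then called nondegenerate. Signs are also preserved by *rescaling*, that is, by passing to $(DND^{-1},Dc)$ with $D$ positive diagonal. We call $N$ *$\delta$-small* if its entries have absolute value at most $\delta$.

**Lemma 2.** *Given $s$ and $\beta\in(0,1)$, there is $\delta>0$ with the following property. For every system on $s$ states with a $\delta$-small matrix, and every assignment of the states to the players, some $\beta$-discounted game has the same preferences.*

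*Proof.* Let $S$ be diagonal, with entry $1$ for player I and $-1$ for player II. Let $A_0$ have all entries $\beta/(2s)$, and put $A_1=A_0+SNS(I-A_0)$. For small $\delta$, the matrix $A_1$ is nonnegative with row sums below $\beta$.

Action $a$ at $j$ leads to $i$ with probability $(A_a)_{ji}/\beta$, and otherwise to an absorbing state with reward 0. Put $r(j,0)=0$ and $r(j,1)=(Sc)_j$. Then $(I-A_0)\phi=X\alpha$, and
$$\alpha=Sc+(A_1-A_0)\phi=Sc+SNSX\alpha .$$
Thus $\alpha=S\theta$. □

## 3. Ladders

Let $n$ be large and $m=128n^2$, and take $2m$ *main states*. A *grouping* $\gamma$ assigns each main state to a *group* $(i,u)$, where $1\le i\le n$ is the *stage* and $u\in\{0,1\}^3$. As in a de Bruijn graph, the *children* of $(i,u_1u_2u_3)$, for $i<n$, are $(i+1,u_2u_30)$ and $(i+1,u_2u_31)$. Each group beyond the first stage has two parents. The *roots* are $(1,000)$ and $(1,001)$.

The *ladder* $\mathcal L(\gamma,\mu)$ is the system in which $\theta_j=\mu$ for members of the roots, and otherwise
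$$\theta_j=-1-2\sum\{z_l:\ \gamma(l)\text{ is a parent of }\gamma(j)\}. \tag{3.2}$$
For $\mu=\pm1$ every $\theta_j$ is an odd integer. The sink of any face is then determined stage by stage, so the ladder gives a USO.

A sequence of distinct main states *climbs* $\gamma$ if it has a subsequence containing one member of each of the $8n$ groups, with the stages in nondecreasing order.

**Lemma 3.** *Consider a call in $\mathcal L(\gamma,-1)$ that starts with exactly the free members of the roots on. If the free states, listed from the highest number down, climb $\gamma$, the call makes at least $2^n$ switches.*

*Proof.* Let $W_i$ be the eight states of stage $i$ in the climbing subsequence. For $w=w_1w_2\in\{0,1\}^2$, say that a call $(k,x)$ is *$(i,w)$-ready* if $W_i,\dots,W_n$ are free and the following hold at $x$.

1. No free state of a stage below $i$ is improvable, and all states of stages above $i$ are off.
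2. The groups $(i,w0)$ and $(i,w1)$ have $\theta=-1$. Their free members are on and their frozen members are off.
3. Every other group $(i,u)$ is of one of two kinds. Either $\theta<0$ and all its members are off, or $\theta>0$, all its free members are on, and $u_2\ne w_2$.

The given call is $(1,00)$-ready. We show by downward induction on $i$ that an $(i,w)$-ready call makes at least $2^{n-i+1}$ switches.

Fix $a\in\{0,1\}$, and let $j$ be the highest-numbered free member of $(i,wa)$. Successive left subcalls reach $(j,x)$ and then $(j-1,x)$. Let $y$ be the end point of the latter. Through stage $i$, it is obtained from $x$ by turning off the members of $(i,w0)$ and $(i,w1)$ numbered below $j$. Thus $j$ is the only member of its group that is on. Since $\theta_j=-1$, it is switched next. The two values of $a$ give two switches, which settles the case $i=n$.

For $i<n$ we compute the rest of $y$. By condition 3, the other parents of the children of $(i,w0)$ and $(i,w1)$ are entirely off. Therefore:

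- The two children of $(i,wa)$ have $\theta=1$, and their free members are on.
- If $d$ members of $(i,w(1-a))$ are on, its two children have $\theta=2d-1$. Their labels have second letter $1-a$.
- The other four groups of stage $i+1$ have parents with $z\ge0$, so they have $\theta\le-1$ and are off. The same holds for every group of a later stage.

Switching $j$ changes $\theta$ to $-1$ on the children of $(i,wa)$ and leaves it unchanged on the rest of stage $i+1$. Also, $j$ has a higher number than every state of $W_{i+1}$. Hence the right subcall $(j-1,y\oplus j)$ is $(i+1,w_2a)$-ready. The two values of $a$ give disjoint parts of the run, and the induction is complete. □

**Lemma 4.** *Let $F=\lceil400\,n\ln n\rceil$. For large $n$ there are groupings $\gamma_1,\dots,\gamma_F$ such that every sequence of $m$ distinct main states climbs at least $F/2$ of them.*

*Proof.* Choose all the $\gamma_p(j)$ independently and uniformly. Fix a sequence, list the $8n$ groups by stage, and look for them greedily along the sequence. Each term succeeds with probability $1/(8n)$. A binomial variable with $m$ such trials has mean $16n$, so by Chernoff's bound the sequence fails to climb $\gamma_p$ with probability at most $e^{-2n}$.

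It fails for more than half of the groupings with probability at most $2^Fe^{-nF}$. There are at most $(2m)^m=\exp((256+o(1))n^2\ln n)$ sequences, so the union bound applies. □

## 4. One state for player II

Fix these groupings and call $p=1,\dots,F$ the *phases*. A *machine* consists of the $2m$ main states and, for each phase, two *heads* and one *relay* for each group of stages $2,\dots,n$. It has $O(n^2\log n)$ states. A real input $\lambda$ will select the ladder that acts on the main states.

**Lemma 5.** *There is $\eta\in(0,\frac14]$ such that, for every sufficiently small $\delta>0$, the machine carries systems $(N,c+\lambda b)$ with $N$ $\delta$-small and with the following properties. In* (b) *and* (c), *$\lambda$ is within $\eta$ of $2p$ or of $2p-1$ for a phase $p$.*

(a) *If $|\lambda|\le\eta$, then $c+\lambda b<0$.*

(b) *At every vertex, the heads of phases $1,\dots,p$ have $\theta>0$ and all other heads have $\theta<0$.*

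(c) *Suppose that the heads and relays of phase $p$ are on, and that all later heads and all other relays are off. Then the relays of phase $p$ have $\theta>0$ and the other relays have $\theta<0$. The main states have the signs of $\mathcal L(\gamma_p,1)$ if $\lambda$ is near $2p$, and those of $\mathcal L(\gamma_p,-1)$ if $\lambda$ is near $2p-1$.*

*Proof.* Choose $\eta$ so that no sign in any ladder $\mathcal L(\gamma_p,\pm1)$ changes when $\mu$ moves by at most $2\eta$.

Call the main states and the relays the *core*, and put $\varepsilon=\delta^2$. The row of $N$ for the relay $(p,i,u)$ has entry 1 at each main state whose $\gamma_p$-group is a parent of $(i,u)$. The row of a main state $j$ has entry $-\varepsilon$ at each relay $(p,\gamma_p(j))$. All other entries within the core vanish.

Define a constant vector $q^p(\mu)$ for the core as follows. It equals $J$ on the relays of phase $p$ and $-J$ on the other relays. On the main states, grouped by $\gamma_p$, it equals $\mu$ on the roots, $-1$ on the rest of stage 1, and $\varepsilon J-(\varepsilon/2)^{i-1}$ on stage $i\ge2$.

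When exactly the relays of phase $p$ are on, the terms $\varepsilon J$ cancel. The value of $\theta$ on stage $i$ is then $(\varepsilon/2)^{i-1}$ times its value in $\mathcal L(\gamma_p,\mu)$. These values do not depend on $J$. So for large $J$ the relays have the signs required in (c), for all $\mu$ within $2\eta$ of $\pm1$.

The heads have zero rows in $N$. Those of phase $p$ have
$$\theta=\lambda-2p+\tfrac53\qquad\text{and}\qquad\theta=\lambda-2p+\tfrac43 ,$$
which gives (b). Give every core state $c_j=-1$ and $b_j=0$. Then (a) holds.

The two displayed functions span the affine functions of $\lambda$. Given $\Lambda>1$, we can therefore choose the columns of these two heads so that, when both are on, they contribute $\Lambda^p q^p(\mu)$ to the core, where $\mu=2(\lambda-2p)+1$. In the situation of (c), the constants and all the heads together contribute
$$\Lambda^p\bigl(q^p(\mu)+O(1/\Lambda)\bigr),$$
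uniformly over the finitely many vertices and the compact range of $\lambda$. So (c) holds for large $\Lambda$.

Finally, rescale the relays by $\delta$, which makes the matrix of the core $\delta$-small. Then rescale the whole core by a factor so small that the columns of the heads become $\delta$-small too. □

Let $L$ and $R$ each consist of four disjoint machines, and put $U=L\cup R$. Let $x^*$ be the vertex with $L$ off and $R$ on. The next lemma gives two constant vectors that no single numbering can serve.

**Lemma 6.** *For every sufficiently small $\delta>0$ there are nondegenerate systems $(N,c^1)$ and $(N,c^0)$ on $U$, with the same $\delta$-small matrix, such that:*

(a) *$c^0<0$, so the sink of $(N,c^0)$ is $\mathbf 0$.*

(b) *The sink of $(N,c^1)$ is $x^*$. In this system $\sum_jz_j<0$ whenever some state of $L$ is on.*

(c) *For every numbering of $U$, either the run of $(N,c^1)$ from $\mathbf 1$ makes at least $2^n$ switches before $L$ is entirely off, or the run of $(N,c^0)$ from $x^*$ makes at least $2^n$ switches.*

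*Proof.* We work with on and off interchanged on $R$, and undo this at the end. The first run then starts with $L$ on and $R$ off, and the second starts with everything off.

Let $\ell=|L|=|R|$, and let $(N_0,c+\lambda b)$ be the direct sum of four machines from Lemma 5. For $\kappa>0$ consider
$$\theta_L=c_L+N_0z_L-\kappa b\sum_{j\in R}z_j,\qquad \theta_R=c_R+N_0z_R-\kappa b\sum_{j\in L}z_j. \tag{4.3}$$
The first system has $(c_L,c_R)=(-\mathbf 1,\kappa c)$, and we call $L$ its *counter*. The second has $(c_L,c_R)=(\kappa(c+\ell b),\mathbf 1)$, and its counter is $R$.

Let $\kappa\to0$. In the first system, $\theta_L$ tends to the solution for $(N_0,-\mathbf 1)$, and $\theta_R/\kappa$ tends to the solution for the machines with input $\lambda=-\sum_Lz_j$. In the second, $\theta_R$ tends to the solution for $(N_0,\mathbf 1)$, and $\theta_L/\kappa$ tends to that for the machines with input $\lambda=\ell-\sum_Rz_j$.

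Take $N_0$ so small that the limiting values on the counter lie within $\eta/\ell$ of $-1$ and $1$, respectively. A counter state is then improvable exactly when it is in its starting position. Moreover, $\lambda$ is within $\eta$ of the number of such states.

Fix $\kappa$ so small that all nonzero limiting signs persist and the matrix of (4.3) is as small as we please. Perturb the constants to obtain nondegeneracy. Both systems give USOs by Lemma 2. By Lemma 5(a), the first has its sink where everything is off, and the second where exactly $R$ is on.

Now take any numbering. Read the states from the highest number down, stopping when $2F$ states of one half have been read. Consider the run in which that half is the counter. The other half starts off, and one of its four machines has had fewer than $F/2$ states read. For large $n$ this machine has at least $m$ unread main states. By Lemma 4 there is a phase $p$ such that these states, in decreasing order, climb $\gamma_p$, and no head or relay of phase $p$ in this machine has been read.

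Let $j$ be the $2p$-th highest state of the counter, and let $x$ be the starting vertex. The run begins with the call $(j-1,x)$, which ends at the sink $y$ of its face. At $y$ exactly $2p$ counter states are in their starting positions. All frozen states of the chosen machine are off. By Lemma 5 and uniqueness of sinks, the states of this machine that are on at $y$ are exactly

- its free heads of phases $1,\dots,p$,
- its relays of phase $p$, and
- the free members of the roots of $\gamma_p$.

Next $j$ is switched, and the input becomes approximately $2p-1$. During the right subcall no counter state moves. By Lemma 5, neither does any head or relay of the chosen machine. By (R), its main states follow the rule on $\mathcal L(\gamma_p,-1)$, and Lemma 3 gives $2^n$ switches. Throughout, $2p-1\ge1$ counter states remain in their starting positions. This proves (c).

It remains to undo the interchange. Let $Y$ be the diagonal indicator matrix of $R$, and put $S=I-2Y$. The new variables $\theta',z'$ satisfy $\theta=S\theta'$ and $z=z'-Y\theta'$. A system $(M,q)$ thus becomes
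$$\theta'=(I+SMY)^{-1}S\,(q+Mz').$$
The two new systems again share a matrix, which is as small as we please. Their sinks are $x^*$ and $\mathbf 0$. Since $\theta'(\mathbf 0)$ is the constant vector, (a) follows. In the first system, each state of $L$ that is on contributes about $-1$ to $\sum z'_j$, while the contributions of $R$ are $O(\kappa)$. This gives (b) for small $\kappa$. □

Multiplying a constant vector by a positive number changes no sign. We first multiply $c^0$ by a large number, so that $c^1-c^0>0$. We then multiply both vectors by a small number, so that $c^1-c^0\le\delta\mathbf 1$.

A *block* with input $e$ consists of $U$ and one further state $\sigma$, with
$$\theta_\sigma=e-1,\qquad \theta_U=c^0+(e-z_\sigma)(c^1-c^0)+Nz_U. \tag{4.4}$$
Its matrix is $\delta$-small. If $\sigma$ is on, then $U$ carries the system $(N,c^1)$, whatever the value of $e$. If $\sigma$ is off and $e=0$, then $U$ carries $(N,c^0)$.

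**Theorem 1.** *There is an absolute constant $C>0$ such that, for every $\beta\in(0,1)$ and every sufficiently large $s$, some nondegenerate $\beta$-discounted game with $s$ decision states has the following properties. Player II owns exactly one state. From the pair $\mathbf 1$, the algorithm takes at least $2^{C\sqrt{s/\log s}}$ steps under every numbering that puts player I first.*

*Proof.* Apply Lemma 2 to a block with $e=0$, giving $\sigma$ to player II and $U$ to player I. Since $\sigma$ is numbered last, the algorithm runs $(N,c^1)$ from $\mathbf 1$ to $x^*$, switches $\sigma$, and then runs $(N,c^0)$ from $x^*$. By Lemma 6 this takes at least $2^n$ steps. The block has $O(n^2\log n)$ states. Take the largest $n$ for which it fits into $s$ states, and add dummy states for player I. □

## 5. Arbitrary numberings

The rule terminates on any USO, so one may also mix the states of the two players. In the game just constructed, one could then switch $\sigma$ at once and avoid the first run. To prevent this we join three blocks in a negative feedback loop, in the manner of the odd cycle of Morris [2002]. The highest-numbered state, wherever it lies, will hold $\sigma$ on in the next block.

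Rewrite (4.4) as $\theta=c+eh+Mz$, where $c<0$, $h>0$ and $M$ is $\delta$-small. The *output* of a block at the vertex $x$ is
$$V_x(e)=\sum_jz_j=\mathbf 1^{T}(I-XM)^{-1}X(c+eh).$$
For small $\delta$ the row vector $\mathbf 1^T(I-XM)^{-1}$ is positive. Thus $V_x(e)=a_xe-d_x$, where $a_x,d_x>0$ for $x\ne\mathbf 0$ and $a_{\mathbf 0}=d_{\mathbf 0}=0$.

Choose $E>1$ with $V_x(E)>0$ for all $x\neq\mathbf 0$. Then choose $K$ so that $Kd_x>E$ for all $x\ne\mathbf 0$, and $K|V_x(1)|>E$ whenever $V_x(1)<0$. Take three blocks, indexed modulo 3, with vertices $x^g$ and inputs
$$e_{g+1}=-K\,V_{x^g}(e_g). \tag{5.5}$$
The composition of these three affine maps has nonpositive slope, so the inputs are uniquely determined. Our choices, together with Lemma 6(b), give the following facts.

**(I1)** If $x^g=\mathbf 0$, then $e_{g+1}=0$. If also $e_g\le0$, no state of block $g$ is improvable.

**(I2)** If $x^g\ne\mathbf 0$ and $e_g\le0$, then $e_{g+1}>E$.

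**(I3)** If $e_g>E$, then $e_{g+1}\le0$.

**(I4)** If $\sigma$ and some state of $L$ are on in block $g$, and $e_g\le1$, then $e_{g+1}>E$.

**Lemma 7.** *For all $\beta$ sufficiently close to 1, some nondegenerate $\beta$-discounted game has the preferences of the three coupled blocks wherever their values $\theta_j$ are nonzero.*

*Proof.* We first build an undiscounted game. Let $t$ be the size of a block. Let $A_0$ be the $t\times t$ matrix with all entries $1/(2t)$, and put $A_1=A_0+M(I-A_0)$. For small $\delta$, this matrix is nonnegative with row sums at most $3/4$. Choose $\tau>0$ with $\tau h\le\frac18\mathbf 1$, and define
$$\nu=2\tau/t,\qquad \omega_g=(-\nu/K)^g\quad(g=0,1,2),\qquad \frac{\rho}{1-\rho}=(K/\nu)^3 .$$

Player I owns blocks 0 and 2, and player II owns block 1. Nature has an absorbing state and a *hub*, both with reward 0. The hub leads with probability $\rho$ to a uniformly chosen state of block 2, and otherwise to the absorbing state.

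At state $j$ of block $g$, action $a$ pays $a\,\omega_gc_j$ and moves within the block according to row $j$ of $A_a$. Action 1 also has a transition of probability $\tau h_j$. This leads to a uniformly chosen state of block $g-1$ if $g=1,2$, and to the absorbing state if $g=0$. All remaining probability goes to the hub. Under every pair, absorption occurs with probability one.

Fix a pair. Let $H$ be the total payoff from the hub, let $w^g$ be the payoff vector on block $g$ minus $H\mathbf 1$, and let $\bar w^g$ be its mean. On block $g$,
$$(I-A_0)w^g=X\alpha,\qquad \alpha=\omega_gc+\tau\zeta_gh+MX\alpha,$$
where $\zeta_1=\bar w^0$, $\zeta_2=\bar w^1$ and $\zeta_0=-H=-\frac{\rho}{1-\rho}\bar w^2$. So $\theta=\alpha/\omega_g$ solves the block equations with input $e_g=\tau\zeta_g/\omega_g$.

Summing the coordinates of the first equation gives $\tau\bar w^g=\nu\omega_gV_{x^g}(e_g)$, and substitution yields (5.5). The signs of the $\omega_g$ agree with the ownership of the blocks, so the preferences are the required ones.

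Now perturb the rewards of action 1 so that no $\alpha_j(x)$ vanishes. As $\beta\to1$ the discounted payoffs converge to the total payoffs, so all signs persist for $\beta$ near 1. □

**Theorem 2.** *There is an absolute constant $C>0$ such that, for every sufficiently large $s$, there is $\beta_s<1$ with the following property. For each $\beta\in(\beta_s,1)$ there is a nondegenerate $\beta$-discounted game with $s$ decision states on which the rule, started at $\mathbf 1$, takes at least $2^{C\sqrt{s/\log s}}$ steps under each of the $s!$ numberings.*

*Proof.* It suffices to find $2^n$ switches in the game of Lemma 7. We use only nonzero signs of the coupled blocks. These are invariant under cyclic shifts, so we may assume that the highest-numbered state $j$ lies in block 0. Apply Lemma 6(c) to the numbering induced on the set $U$ of block 1.

*Case 1: the first alternative holds.* During the left subcall of the whole run, $j$ is on, so $x^0\ne\mathbf 0$. Suppose that $\sigma$ and some state of $L$ are on in block 1. If $e_1\le1$, then (I4), (I3) and (I2) give in turn $e_2>E$, $e_0\le0$ and $e_1>E$, a contradiction. Thus $e_1>1$, and $\sigma$ is not improvable.

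By (R), block 1 follows the run of $(N,c^1)$ from $\mathbf 1$ until its set $L$ is entirely off. The subcall cannot end sooner, since block 1 still has an improvable state. This gives $2^n$ switches.

*Case 2: the second alternative holds.* Consider any vertex at which $x^0\ne\mathbf 0$, block 1 has $\sigma$ on and $U$ at $x^*$, and $x^2=\mathbf 0$. By (I1)–(I3), we have $e_0=0$, $e_1>E$ and $e_2\le0$. So no state of block 1 or block 2 is improvable, and block 0 has its orientation for input 0.

Taking for $x^0$ the sink of the facet $x_j=1$ in that orientation, we see that the left subcall of the whole run ends at a vertex of this kind. From there only block 0 moves, until it reaches its sink $\mathbf 0$.

As long as $x^0=\mathbf 0$ and $x^1\ne\mathbf 0$, we have $e_1=0$, $e_2>E$ and $e_0\le0$, whatever block 2 does. Hence block 0 stays at $\mathbf 0$, and block 1 follows the rule for input 0 until it reaches $\mathbf 0$. It first switches $\sigma$ and then performs the run of $(N,c^0)$ from $x^*$. This again gives $2^n$ switches. □

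*Remark 1.* A system $(N,c)$ is the LCP $w=(I-N)z-c$, with $w=z-\theta$, and the rule is Murty's (Stickney and Watson [1978]). For the three coupled blocks the principal minors are
$$(1+K^3a_{x^0}a_{x^1}a_{x^2})\prod_g\det(I-X^gM)>0.$$
Thus the bound of Theorem 2 holds for a P-matrix LCP under every order of the indices.

*Remark 2.* Raghavan and Syed report good results from starting at the myopic pair. Both theorems also hold for that start. Mix a small probability of staying put into action 1, so that the matrix $[p(j,1)_i-p(j,0)_i]$ on the decision states becomes invertible. This is possible because its determinant is a polynomial in the mixing probability that is nonzero at 1. By nondegeneracy no preference changes. Now add $\beta\,p(j,a)\cdot\psi-\psi_j$ to every reward. This leaves each $\alpha_j$ unchanged, and a suitable vector $\psi$ makes $\mathbf 1$ the unique myopic pair.

## 6. Hypercubes

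We now show that the combinatorial properties of full hypercubes do not imply any bound like that of Lemma 1(b).

Split the coordinates into classes $X_0,X_1,X_2$, indexed modulo 3. Class $h$ is *exceptional* at a vertex if the number of ones is odd in $X_{h-1}$ and even in $X_{h+1}$. A vertex with no exceptional class is *neutral*. The following facts are immediate.

**(E1)** At most one class is exceptional at a vertex. A vertex is neutral exactly when its three parities agree, so no two neutral vertices are adjacent.

**(E2)** Changing a coordinate in $X_h$ does not affect whether $h$ is exceptional. If $h$ is exceptional, it ceases to be so when a coordinate outside $X_h$ is changed.

A *cell* is a face in which exactly the coordinates of $X_h$ vary and $h$ is exceptional. Cells are disjoint. Give each cell any USO whose sink has all of $X_h$ on, and direct every other edge toward 0. Replacing the orientation on subcubes in this way is a device of Schurr and Szabó [2004].

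The *base* of a face, or of a call, is its vertex with all free coordinates off. At a sink of the face, any free coordinate that is on must be in the exceptional class. So if the base is neutral, it is the unique sink. Otherwise the unique sink is that of the intersection of the face with the cell containing the base. We therefore have a USO.

We call this USO *plain* if all edges inside cells point toward 1. The *class* of a call is the exceptional class of its base, if there is one, and otherwise the call is neutral. A call is *$g$-active* if its class is not $g$ and the free coordinates that are on at its start are exactly those of $X_g$. Left subcalls of a $g$-active call are $g$-active.

**Lemma 8.** *In a plain cube, consider a call that starts with all free coordinates on. Suppose that these contain $W\ge1$ disjoint intervals of the numbering, each with at least two coordinates of every class. Then the call makes at least $2^{W-1}$ switches.*

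*Proof.* Say that a *birth* occurs at a call $(k,x)$ if $x_k=1$ and the left subcall has a class $h$ with $k\notin X_h$. By (E1) and (E2), neither $h$ nor the class containing $k$ is then exceptional at the base of $(k,x)$. Hence $k$ is switched off, and the right subcall is $h$-active.

Follow left subcalls through the highest interval. A neutral call gives a birth at once. If the class is $h$, the first coordinate outside $X_h$ gives either a birth or a neutral call. In the latter case the next coordinate gives a birth. So there is an active call once this interval has been passed.

Now follow the left subcalls of a $g$-active call through a later interval. The bases reached after its first two coordinates in $X_g$ are adjacent. One of them has an exceptional class, which is not $g$, so a birth occurs. The number of active calls therefore at least doubles across each interval. Each new one requires a switch. □

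Call $(k,x)$ an *entry* to a cell of class $h$ if its base lies in that cell, $x_k=1$ and $k\notin X_h$.

**Lemma 9.** *An entry $(k,x)$ with base $b$ makes at least as many switches as the call $(k,b)$, and the latter stays in the cell.*

*Proof.* In the cell, the free coordinates outside $X_h$ are off and are not improvable. This gives the second claim.

We prove the first by induction on $k$. We include in the induction all calls whose base lies in the cell and which start with the free coordinates of $X_h$ off. If such a call has $x_k=0$, apply the induction hypothesis to its left subcall. That subcall ends at the same vertex as $(k-1,b)$, and the two runs then coincide.

The remaining case is an entry. By (E2), its left subcall does not have class $h$, so it ends with the free coordinates of $X_h$ off. The sink of the whole face has $k$ off, so the right subcall takes place, and its base is $b$. By induction it makes at least as many switches as $(k-1,b)$, which is the same run as $(k,b)$. □

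**Theorem 3.** *For every sufficiently large $n$ there is a USO of the $3n$-cube on which the rule, started at $\mathbf 1$, takes at least $2^{n/200-1}$ steps under every numbering.*

*Proof.* Take three classes of size $n$ and fix a numbering. We claim that the run contains at least $\sqrt n/7$ entries to distinct cells, all with $k>5n/2$. We claim also that their bases and values of $k$ do not depend on the orientations of the cells.

Entries lying on one chain of left subcalls have distinct cells. Indeed, the cell of an entry at $k$ has $k$ off, whereas all later bases on the chain have it on.

Consider the first $\lfloor n/2\rfloor$ calls $(k,\mathbf 1)$, beginning with the neutral call $k=3n$. Each is neutral, an entry, or *idle*, meaning that $k$ belongs to the class of the call. Let $q$ be the number of entries. We may assume $q<\sqrt n$.

Every neutral call but the first directly follows an entry. Every maximal stretch of idle calls, except possibly the last, is directly followed by an entry. So some idle stretch has length at least
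$$\frac{\lfloor n/2\rfloor-2q-1}{q+1}\ge\frac{\sqrt n}{3}.$$

Let this stretch begin at $k_0$ and have class $h$. By maximality and (E2), $k_0+1\notin X_h$. The face of $(k_0,\mathbf 1)$ contains the sink of the cell of its base, so this call ends with exactly the free coordinates of $X_h$ on. As in a birth, $k_0+1$ is then switched and an $h$-active call begins. Along the stretch, its successive left subcalls have adjacent bases and never have class $h$. By (E1), at least every second one is an entry. This proves the claim.

Now orient the cells independently at random. In each cell, assign the $n$ coordinates independently and uniformly to three new classes, and use the plain cube with 0 and 1 interchanged. Its sink has all coordinates on, as required.

At each of our entries, at least $n/2$ coordinates of the cell are free. They contain $\lfloor n/12\rfloor$ disjoint intervals of length six in the induced numbering. Independently, each interval has two coordinates of every new class with probability $90/729$. By Chernoff's bound, fewer than $n/200$ of them do so with probability at most $e^{-n/800}$. Otherwise Lemmas 8 and 9 give $2^{n/200-1}$ switches.

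Since the cells are distinct, the numbering escapes this bound with probability at most $e^{-n^{3/2}/5600}$. For large $n$ this is less than $1/(3n)!$, so one choice of orientations works for all numberings. □

## 7. An open question

By Lemma 1 and Theorem 2, the worst-case length of the run under the best numbering, for nondegenerate two-action games, lies between $2^{\Omega(\sqrt{s/\log s})}$ and $2^{O(\sqrt s)}$. The logarithm enters only through the number of groupings in Lemma 4, and we do not know whether it can be removed.

A larger gap concerns the discount factor. Theorem 1 holds for every $\beta\in(0,1)$, but the feedback loop of Theorem 2 needs a large gain, which we obtain by letting $\beta$ approach 1.

**Question.** Is there a fixed $\beta<1$ for which some family of two-action games forces superpolynomially many steps under all numberings, including those that mix the two players?
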